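\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S^{p-1}}
\newcommand{\B}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cG}{\mathcal G}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Span}{Span}

\title{The Limit Distribution of Sufficient Dimension Reduction\\ via Hellinger Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hong, Kim and Song (2024) estimate the central space of a single-index model by maximizing a nearest-neighbor estimate of the Hellinger correlation. Their main theorem states that this estimator is consistent, and they leave its rate of convergence open. We determine its limit distribution. Under smoothness and moment conditions, with no ellipticity or independence requirement on the predictors, the error multiplied by $(n\log n)^{1/4}$ converges to a centered normal law with an explicit covariance. This rate is therefore exact, and the estimator is not root-$n$ consistent. We also prove almost sure consistency whenever the predictor has a density and the response is continuous, with no smoothness or moment conditions.
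\end{abstract}

\section{Introduction}

Regression with many predictors becomes tractable when a few linear combinations carry all the information about the response. Sufficient dimension reduction (SDR) looks for these combinations without modelling the link. For $X\in\R^p$ and $Y\in\R$, the central space $\mathscr S_{Y|X}$ is the column space of a matrix $\mathbf B$ with $Y\indep X\mid\mathbf B^\top X$ that is contained in every other such column space. In a single-index model it is spanned by one unit vector $\eta_0$.

One family of SDR methods maximizes a divergence between the joint law of $(\alpha^\top X,Y)$ and the product of its marginals. Yin and Cook (2005) use the Kullback--Leibler divergence, Wang, Yin and Critchley (2015) the Hellinger integral of order two, and Iaci and Sriram the R\'enyi divergence. Dong et al.\ (2026) pursue an information criterion through normalizing flows. Hong, Kim and Song (2024) use the Hellinger correlation of Geenens and Lafaye de Micheaux (2022). Their criterion is built from ranks and nearest neighbors, so it needs no bandwidth. Their Theorem 3.3 states that its maximizer $\hat\eta_n$ converges in probability to $\eta_0$ up to sign, and they list the rate as a question for future work.

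Existing theory does not answer this question. Root-$n$ results for the index (Delecroix, H\"ardle and Hristache, 2003; Ma and Zhu, 2013) concern smooth, kernel-based procedures. Limit theorems for nearest-neighbor sums (Bickel and Breiman, 1983; Penrose and Yukich, 2001; Leonenko, Pronzato and Savani, 2008) concern a single point cloud, which here means a single direction. Even consistency needs a further argument: the published proof takes a limit along a random sequence of directions, but has only convergence at each fixed direction available.

This article shows that, with the sign of $\hat\eta_n$ aligned with $\eta_0$,
\[
(n\log n)^{1/4}(\hat\eta_n-\eta_0)\ \xrightarrow{d}\ N\Big(0,\ 8\sigma\sqrt{\tfrac{2}{p-1}}\;\Gamma J^{-1}\Gamma^\top\Big).
\]
Here $\sigma$ is a universal constant, $\Gamma$ is an orthonormal basis of $\eta_0^\perp$, and $J$ is a weighted information matrix. The result is for the original estimator, with its ranks and without trimming. It covers the three simulation models of Hong, Kim and Song with normal predictors. To our knowledge, no rate was previously known for this estimator. We also give a complete proof of consistency and strengthen it to almost sure convergence.

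Section~\ref{sec:back} introduces the criterion and two basic lemmas. Section~\ref{sec:main} states and proves the theorems. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:disc} discusses the scope of the results. The appendices prove the two approximation lemmas behind the limit law.

\section{Background and Motivation}\label{sec:back}

The dimension $p\ge2$ is fixed, $n$ is large, and $c,C$ are positive constants independent of $n$. A sequence is \emph{negligible} if it is $O(\log^{-K}n)$ for every $K$. An event has \emph{overwhelming probability} if it fails with probability $O(\exp(-\log^Kn))$ for every $K$. We use two auxiliary scales,
\[
\omega=\exp\sqrt{\log n},\qquad m=\lceil n^{1/10}\rceil .
\]
Thus $\omega=n^{o(1)}$, while every negative power of $\omega$ is negligible.

\subsection{Hellinger Correlation}

Let $S$ and $Y$ have continuous distribution functions. Let $\kappa$ be the density of the absolutely continuous part of $P_{S,Y}$ with respect to $P_S\otimes P_Y$. The Hellinger correlation is a strictly decreasing function of the affinity
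\[
\B(S,Y)=\iint\sqrt\kappa\,dP_S\,dP_Y .
\]
Given a bivariate sample $Z_1,\dots,Z_n$, let $\hat U_i$ be the pair of ranks of $Z_i$ divided by $n+1$. The rank of a value is the number of observations not exceeding it. The estimator of Geenens and Lafaye de Micheaux is
\[
\hat\B_n=\frac{2\sqrt{n-1}}{n}L_n,\qquad L_n=\sum_{i=1}^n\min_{j\ne i}|\hat U_i-\hat U_j| .
\]

\subsection{Nearest-Neighbor Lengths}

Consider at least three distinct points $z_i$ in the unit square or the unit flat torus. Write $R_i\le\rho_i$ for the distances from $z_i$ to its first and second nearest neighbors, and $\cL=\sum_iR_i$. For the points $\hat U_i$ we write $\hat\rho_i$. Parts (a) and (b) below are standard packing facts; see Steele (1997) for arguments of this kind.

\begin{lemma}\label{lem:geo}
\begin{enumerate}
\item[(a)] A point is a nearest neighbor of at most $6$ others. If there are no ties, it is among the two nearest neighbors of at most $12$. The open discs $D(z_i,\rho_i/2)$ cover no point more than twice, so $\sum_i\rho_i^2\le C$.
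\item[(b)] Deleting $z_i$ changes $\cL$ by at most $6\rho_i$. Moving the points to distinct positions $z_i'$ changes $\cL$ by at most $7\sum_i|z_i-z_i'|$.
\item[(c)] Suppose the sample has no ties. Let $L_n^{(i)}$ be computed from the ranks of the sample without $Z_i$, still divided by $n+1$. Then $L_n-L_n^{(i)}=A_i+S_i$, where $A_i$ is the length lost by deleting $\hat U_i$ while the other points stay fixed, and
\[
|A_i|\le6\hat\rho_i,\qquad 0\le S_i\le Cn^{-1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Divide the directions at a point into six sectors of angle $\pi/3$ to get the degree bounds. If three discs shared a point, the center with the largest $\rho_i$ would have two other points at distance less than $\rho_i$.

(b) If $z_i$ is the nearest neighbor of $z_j$, then $\rho_j\le R_j+\rho_i$. This and (a) give the first claim. For the second, use the edges of each configuration as candidates in the other.

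(c) The term $S_i$ is the cost of inserting a vertical and a horizontal gap of width $1/(n+1)$ into the re-ranked configuration. This shortens no distance, and it lengthens only the edges that cross a gap. It remains to count the edges crossing a given vertical line. Since the abscissae are ranks, at most $C\sqrt n$ of them have length at most $n^{-1/2}$. Those with length in $(x,2x]$ start at $x$-separated points of a strip of width $4x$, so they number at most $C/x$. Summing dyadically gives $C\sqrt n$ edges in all.
\end{proof}

\subsection{Concentration}

For laws with densities $g_0,g_1$ relative to a common measure, put $h(g_0,g_1)=\|\sqrt{g_0}-\sqrt{g_1}\|_2$.

\begin{lemma}\label{lem:mom}
Let $F$ be a bounded function of independent variables, and let $F^{(i)}$ be bounded and free of the $i$th variable. For $q\ge2$,
\begin{equation}\label{eq:mom}
\|F-EF\|_q\le 2q^{3/2}\Big\|\Big(\sum_i(F-F^{(i)})^2\Big)^{1/2}\Big\|_q .
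\end{equation}
For i.i.d.\ samples from laws with continuous marginals,
\begin{equation}\label{eq:conc}
\|L_n-EL_n\|_q\le Cq^{3/2},\qquad |E_{g_1}L_n-E_{g_0}L_n|\le C\sqrt n\,h(g_0,g_1),
\end{equation}
where $C$ is universal. The first bound also holds for $\cL$ with i.i.d.\ uniform points on the torus.
\end{lemma}

\begin{proof}
Let $E_i$ denote conditioning on the first $i$ variables. The martingale differences of $F$ are $d_i=(E_i-E_{i-1})(F-F^{(i)})$. Burkholder's (1988) inequality states that $\|\sum d_i\|_q\le(q-1)\|(\sum d_i^2)^{1/2}\|_q$. The dual Doob inequality (Garsia, 1973) states that $\|\sum E_ia_i\|_s\le s\|\sum a_i\|_s$ for $a_i\ge0$ and $s\ge1$. With Jensen's inequality these give \eqref{eq:mom}. The moment bounds follow from Lemma~\ref{lem:geo}.

Put $g_t=(1-t)g_0+tg_1$ and $\varsigma_t=(g_1-g_0)/g_t$. Then
\begin{equation}\label{eq:path}
E_{g_1}L_n-E_{g_0}L_n=\int_0^1E_{g_t}\Big[L_n\sum_i\varsigma_t(Z_i)\Big]dt,
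\qquad \int_0^1\|\varsigma_t\|_{L^2(g_t)}\,dt\le\pi h(g_0,g_1).
\end{equation}
The inequality holds because $(\sqrt{g_0}+\sqrt{g_1})^2\le g_t/\{t(1-t)\}$. The scores are centered and $\Var L_n\le C$, so Cauchy--Schwarz completes the proof.
\end{proof}

\subsection{The Source of the Rate}

The following picture is only motivation. At distance $|\theta|$ from $\eta_0$, the mean of $L_n$ rises by about $\sqrt n|\theta|^2$. Its noise has order one and decorrelates once $\theta$ moves by much more than $n^{-1/2}$, because the nearest neighbors change. The minimizer therefore selects the most extreme of polynomially many nearly independent Gaussian values. The leading values are about $(\log n)^{-1/2}$ apart. Balancing this against the mean gives $|\theta|\asymp(n\log n)^{-1/4}$.

\section{Main Results}\label{sec:main}

Throughout, $(X_i,Y_i)$ are i.i.d.\ copies of $(X,Y)$, where $X$ has a Lebesgue density, $Y$ has a continuous distribution function, and $\mathscr S_{Y|X}=\Span(\eta_0)$ with $|\eta_0|=1$.

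\subsection{Method}

Write $\B(\alpha)$, $\hat\B_n(\alpha)$ and $L_n(\alpha)$ for the quantities of Section~\ref{sec:back} applied to $(\alpha^\top X,Y)$. Let $\bar L_n$ be the deterministic function $\alpha\mapsto EL_n(\alpha)$. Hong, Kim and Song define their estimator as a minimizer of $\hat\B_n$. We allow any measurable $\hat\eta_n\in\Sp$ with
\begin{equation}\label{eq:est}
\hat\B_n(\hat\eta_n)\le\min_{\alpha\in\Sp}\hat\B_n(\alpha)+\epsilon_n,
\end{equation}
where $\epsilon_n=o((n\log n)^{-1/2})$ is deterministic. Choose $z_n\in\{-1,1\}$ so that $z_n\hat\eta_n^\top\eta_0\ge0$.

Let the columns of $\Gamma$ be an orthonormal basis of $\eta_0^\perp$, and put $T=\eta_0^\top X$ and $W=\Gamma^\top X$. For $\theta\in\R^{p-1}$, put $T_\theta=T+\theta^\top W$. We write $L_n(\theta)$, $\bar L_n(\theta)$ and $\B(\theta)$ for the values in the direction of $\eta_0+\Gamma\theta$. From now on, $\kappa$ is the density ratio of $(T,Y)$, and $Y'$ is a copy of $Y$ independent of $X$.

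\subsection{Theoretical Results}

We begin at the population level. The argument is the strict Jensen argument familiar from divergence-based SDR, extended to allow a singular component.

\begin{theorem}\label{thm:pop}
If $\alpha\in\Sp$ and $\alpha\ne\pm\eta_0$, then $\B(\alpha)>\B(\eta_0)$.
\end{theorem}

\begin{proof}
Let $S=\alpha^\top X$, and let $\kappa_\alpha$ be the density ratio of $(S,Y)$. Since $Y\indep X\mid T$, the measure $P_{X,Y}$ dominates $\kappa(\eta_0^\top x,y)P_X(dx)P_Y(dy)$. Hence
\[
\kappa_\alpha(S,Y')\ge E[\kappa(T,Y')\mid S,Y'].
\]
By strict concavity of the square root, $\B(\alpha)\ge\B(\eta_0)$, and equality forces $\kappa(T,Y')=\kappa_\alpha(S,Y')$ almost surely.

The pair $(S,T)$ has a Lebesgue density, so $P_{S,T}\ll P_S\otimes P_T$. Generating $Y$ from $T$ gives $P_{S,Y}\ll P_S\otimes P_Y$, so $\kappa_\alpha$ integrates to one. In the case of equality $\kappa$ therefore integrates to one too, and $P(Y\in dy\mid X)=\kappa_\alpha(S,y)P_Y(dy)$. Then $Y\indep X\mid S$, which contradicts $\mathscr S_{Y|X}=\Span(\eta_0)$.
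\end{proof}

The next theorem controls the sample criterion in all directions at once.

\begin{theorem}\label{thm:unif}
\begin{enumerate}
\item[(a)] With probability $1-O(n^{-2})$, every $\alpha\in\Sp$ satisfies $|L_n(-\alpha)-L_n(\alpha)|\le C/n$ and admits $\alpha'\in\Sp$ with
\[
|\alpha-\alpha'|\le n^{-1/2},\qquad |L_n(\alpha)-\bar L_n(\alpha')|\le C\log^{3/2}n .
\]
\item[(b)] Almost surely, $\hat\B_n\to\B$ at $\eta_0$ and uniformly on compact subsets of $\Sp\setminus\{\pm\eta_0\}$. The function $\B$ is continuous on that set.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The differences $X_i-X_j$ span $\R^p$ almost surely. The hyperplanes orthogonal to them divide $\R^p$ into relatively open cones with pointed closures. Let $\alpha'$ be a unit vector on an extreme ray of the closure of the cone containing $\alpha$. It is orthogonal to $p-1$ linearly independent differences, which involve a set $\mathcal I$ of at most $2(p-1)$ indices. There are at most $2n^{2p}$ choices of differences and sign.

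For each choice, $\alpha'$ is a function of $(X_i)_{i\in\mathcal I}$. So, almost surely, no observation outside $\mathcal I$ is tied with any other in direction $\alpha'$. Every pair not contained in $\mathcal I$ then has the same strict order in directions $\alpha$ and $\alpha'$. By Lemma~\ref{lem:geo}(b), breaking the remaining ties changes $L_n(\alpha)$ by $O(1/n)$. This proves the claim about $-\alpha$.

Deleting $\mathcal I$ changes the length by $O(1)$. Conditionally on $(X_i)_{i\in\mathcal I}$, what remains is the length for an i.i.d.\ sample in the fixed direction $\alpha'$. Its mean is $\bar L_n(\alpha')+O(1)$. Apply \eqref{eq:conc} with $q=(2p+2)\log n$, Markov's inequality and a union bound.

It remains to bound $|\alpha-\alpha'|$. The density of $D=X_1-X_2$ dominates the autocorrelation of $\min(f_X,1)$, which is continuous and positive at zero. Take $a,a'$ in a $1/n$-net of $\Sp$ with $|a-a'|\ge n^{-1/2}/2$. Then
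\[
P(a^\top D>|D|/n,\ a'^\top D<-|D|/n)\ge cn^{-1/2}.
\]
The sample contains $\lfloor n/2\rfloor$ independent differences. Hence, with overwhelming probability, any two directions more than $n^{-1/2}$ apart are strictly separated by one of the hyperplanes. No hyperplane strictly separates $\alpha$ from $\alpha'$.

(b) Fix $\alpha$, and transform both marginals to be uniform. By Bernstein's inequality, with overwhelming probability every interval $I$ has empirical marginal measure $|I|+O(n^{-1/10}|I|+n^{-2/3})$. On this event $L_n=\cL+O(n^{2/5})$, where $\cL\le C\sqrt n$ is the length for the transformed sample.

By the differentiation theorem for measures, for almost every point $z$ under the copula, the mass of $D(z,x)$ divided by $\pi x^2$ has a limit $c(z)\in(0,\infty]$ as $x\to0$. This limit is the density on the absolutely continuous part and is infinite on the singular part. Thus $P(\sqrt nR_1>x\mid Z_1=z)\to e^{-\pi c(z)x^2}$. Since $nER_1^2\le C$, the means converge too. We obtain $2\bar L_n(\alpha)/\sqrt n\to\B(\alpha)$.

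For $\alpha\ne\pm\eta_0$, the law of $(T,\alpha^\top X)$ is continuous in $\alpha$ in total variation, because invertible linear maps act continuously on $L^1(\R^p)$. The same then holds for $(\alpha^\top X,Y)$. By \eqref{eq:conc}, the functions $\bar L_n/\sqrt n$ are equicontinuous at every such $\alpha$. Now use (a), the bound \eqref{eq:conc} at $\eta_0$, and the Borel--Cantelli lemma.
\end{proof}

\begin{theorem}\label{thm:cons}
Almost surely, $z_n\hat\eta_n\to\eta_0$.
\end{theorem}

\begin{proof}
Outside any open neighborhood of $\{\pm\eta_0\}$, the continuous function $\B$ has a minimum strictly larger than $\B(\eta_0)$. By Theorem~\ref{thm:unif}(b), no direction outside the neighborhood satisfies \eqref{eq:est} for large $n$.
\end{proof}

For the limit distribution we need regularity. As the estimator uses only ranks, it is enough that the following holds after a strictly increasing transformation of $Y$.

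\begin{assumption}\label{ass}
The pair $(X,Y)$ has a positive $C^2$ density $f$ on $\R^{p+1}$. The functions $f,\nabla f,\nabla^2f$ decay faster than every power at infinity. The variables $\nabla\log f(X,Y)$, $\nabla^2\log f(X,Y)$ and $\log f(X,Y')$ have finite moments of all orders.
\end{assumption}

Let $\lambda(t,y)=\partial_t\log\kappa(t,y)$, the score of the conditional density of $Y$ given $T=t$. Define
\begin{equation}\label{eq:J}
J=E\big[\kappa(T,Y)^{-1/2}\lambda(T,Y)^2\Cov(W\mid T)\big].
\end{equation}
Define the universal constant $\sigma>0$ by
\begin{equation}\label{eq:sigma}
\begin{split}
\sigma^2&=\frac{3(4-\pi)}{16\pi}+\int_0^\infty\!\!\int_0^\infty e^{-\pi(s^2+t^2)}K(s,t)\,ds\,dt,\\
K(s,t)&=\int_{\{x\in\R^2:\,|x|>s\vee t\}}\big(e^{\mathrm{area}(D(0,s)\cap D(x,t))}-1\big)\,dx .
\end{split}
\end{equation}
The next two lemmas describe the mean and the noise of the criterion. They are proved in Appendices~\ref{app:mean} and~\ref{app:noise}.

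\begin{lemma}\label{lem:drift}
Under Assumption~\ref{ass}, $J$ is finite and positive definite. For any $\delta_n\to0$, uniformly over $|\theta|\le\delta_n$,
\[
\mu_n(\theta):=\bar L_n(\theta)-\bar L_n(0)=(1+o(1))\frac{\sqrt n}{16}\,\theta^\top J\theta .
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{ass}, on an enlarged probability space, there are a variable $\zeta_n$ and at most $m^2$ random fields $\xi_Q$ on $\R^{p-1}$, with sum $\Xi$, such that
\begin{equation}\label{eq:approx}
\sup_{|\theta|\le n^{-1/5}}\|L_n(\theta)-\zeta_n-\mu_n(\theta)-\Xi(\theta)\|_{\log n}\quad\text{is negligible.}
\end{equation}
There is also a discrete random element $\mathcal N$ such that the following hold conditionally on $\mathcal N$, uniformly over a set of its values whose probability tends to one.
\begin{enumerate}
\item[(i)] The fields $\xi_Q$ are independent, centered and stationary, and $\|\xi_Q(0)\|_q\le Cq^{3/2}/m$ for $q\ge2$.
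\item[(ii)] $\sigma_n^2:=\Var\Xi(0)\to\sigma^2$.
\item[(iii)] $\|\Xi(\theta)-\Xi(0)\|_2\le n^{1/2+o(1)}|\theta|$.
\item[(iv)] $|\Cov(\Xi(\theta),\Xi(0))|\le C/\omega$ when $\omega^7/\sqrt n\le|\theta|\le2n^{-1/5}$.
\end{enumerate}
\end{lemma}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass},
\[
(n\log n)^{1/4}(z_n\hat\eta_n-\eta_0)\xrightarrow{d}N(0,\Gamma\Sigma\Gamma^\top),
\qquad \Sigma=8\sigma\sqrt{\frac2{p-1}}\,J^{-1}.
\]
Moreover,
\[
\sqrt{\frac n{\log n}}\,\big\{\hat\B_n(\eta_0)-\hat\B_n(\hat\eta_n)\big\}\xrightarrow{P}\sigma\sqrt{2(p-1)} .
\]
\end{theorem}

\begin{proof}
Put $\tau_n=(n\log n)^{-1/4}$. Define $\hat\theta$ by $z_n\hat\eta_n\propto\eta_0+\Gamma\hat\theta$, which is possible with probability tending to one. For the first claim it suffices to show $\hat\theta/\tau_n\xrightarrow{d}N(0,\Sigma)$.

\medskip\noindent\emph{Step 1: reduction to two finite maxima.}
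The random statements in this step hold with probability tending to one. Theorems~\ref{thm:unif}(a) and~\ref{thm:cons}, with \eqref{eq:conc} at $\eta_0$, give $\theta'=\hat\theta+O(n^{-1/2})=o_P(1)$ such that $\mu_n(\theta')\le C\log^{3/2}n$. Lemma~\ref{lem:drift} then gives $|\hat\theta|\le Cn^{-1/4}\log^{3/4}n$.

Let $a=\omega^8/\sqrt n$. Place cubes of side $a(1-1/\omega)$ at the points of a translate of $a\mathbb Z^{p-1}$. Averaging over translates shows that, for some deterministic translate, $\hat\theta$ misses the cubes with probability at most $C/\omega$. Keep the cubes contained in $\{|\theta|\le n^{-1/5}\}$. Put translates of one $n^{-4}$-net in all of them, and call the union $\Theta$. Then $|\Theta|\le n^C$.

For $\theta\in\Theta$, call a pair $i,j$ close if $|T_{\theta,i}-T_{\theta,j}|\le2n^{-3}$. The densities of $T_\theta$ are uniformly bounded, so $k$ disjoint close pairs exist with probability at most $(C/n)^k$. For a large constant $k$, at every $\theta\in\Theta$ fewer than $3k$ indices therefore belong to close pairs. Also $\max_i|W_i|\le n$. Moving by $n^{-4}$ from a point of $\Theta$ thus changes boundedly many ranks by bounded amounts, and changes $L_n$ by $O(1/n)$.

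Since $|\Theta|^{1/\log n}\le C$, the maximum over $\Theta$ of the error in \eqref{eq:approx} has negligible expectation. Fix a closed half-space $H$. Let $\Theta_1$ consist of the net points in cubes meeting $\tau_nH$, let $\Theta_2=\Theta\setminus\Theta_1$, and set
\[
M_j=\max_{\theta\in\Theta_j}\{-\Xi(\theta)-\mu_n(\theta)\}.
\]
By \eqref{eq:est},
\begin{equation}\label{eq:reduce}
P(\hat\theta/\tau_n\in H)\le P\big(M_1\ge M_2-o(\log^{-1/2}n)\big)+o(1).
\end{equation}
In Steps 2--4 we condition on any sequence of values of $\mathcal N$ for which (i)--(iv) hold.

\medskip\noindent\emph{Step 2: the maximum over one cube.}
Let $G$ be the centered Gaussian field with the covariance of $\Xi$, and let $M$ be its maximum over the net in one cube. By stationarity, the law of $M$ is the same for all cubes. By (iii), a cube can be covered by $(n^{o(1)}/\epsilon)^{p-1}$ balls of radius $\epsilon\le2\sigma_n$ in the $L^2$ metric of $G$. Dudley's (1967) entropy bound gives $EM=o(\sqrt{\log n})$. The median $t_*$ of $M$ is then also $o(\sqrt{\log n})$.

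Put $\gamma(t)=\Phi^{-1}(P(M\le t))$, where $\Phi$ is the standard normal distribution function. Ehrhard's (1983) inequality implies that $\gamma$ is concave. Gaussian isoperimetry (Borell, 1975) and comparison with a single coordinate give
\[
(t-t_*)/\sigma_n\le\gamma(t)\le t/\sigma_n\qquad(t\ge t_*).
\]
By concavity and $\gamma(t_*)=0$, we have $1/\sigma_n\le\gamma'(t)\le t/\{\sigma_n(t-t_*)\}$ for almost every $t>t_*$. Mills' ratio now gives
\begin{equation}\label{eq:hazard}
-\frac{d}{dt}\log P(M>t)=(1+o(1))\frac t{\sigma^2}
\end{equation}
uniformly for almost all $t\ge c\sqrt{\log n}$, for any fixed $c>0$.

Let $K_n=(\tau_n/a)^{p-1}=n^{(p-1)/4+o(1)}$. Define $t_n$ by $K_nP(M>t_n)=1$, and put $\beta_n=t_n/\sigma^2$. The bounds on $\gamma$ show that
\[
t_n\sim\sigma\sqrt{(p-1)(\log n)/2}.
\]
By \eqref{eq:hazard}, $K_nP(M>t_n+y/\beta_n)\to e^{-y}$ locally uniformly in $y$. On any half-line $y\ge y_0$, the same quantity is at most $Ce^{-y/2}$.

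\medskip\noindent\emph{Step 3: independent cubes.}
Let $G^\circ$ have the law of $G$ within each cube and be independent across cubes. Put $M_j^\circ=\max_{\Theta_j}(G^\circ-\mu_n)$. Lemma~\ref{lem:drift} gives, uniformly for $\tau_nx\in\Theta$,
\[
\beta_n\mu_n(\tau_nx)=(1+o(1))\tfrac12x^\top\Sigma^{-1}x .
\]
Bound $\mu_n$ on each cube by its smallest and largest values there. Step 2 and dominated convergence of Riemann sums give
\[
\sum_{\text{cubes meeting }\tau_nH}P\Big(\max_{\text{cube}}(G^\circ-\mu_n)>t_n+y/\beta_n\Big)\to e^{-y}\nu(H),
\qquad \nu(dx)=e^{-x^\top\Sigma^{-1}x/2}dx .
\]
The largest summand tends to zero, and the same statements hold for the other cubes with $H^c$. So $\beta_n(M_1^\circ-t_n)$ and $\beta_n(M_2^\circ-t_n)$ converge to independent Gumbel variables with locations $\log\nu(H)$ and $\log\nu(H^c)$. The first exceeds the second with probability $\nu(H)/\nu(\R^{p-1})$.

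\medskip\noindent\emph{Step 4: comparison.}
We use the smooth maximum technique of Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). With $b=\log^2n$, put $\tilde M_j(x)=b^{-1}\log\sum_{\Theta_j}e^{b(x_\theta-\mu_n(\theta))}$. This differs from the corresponding maximum by $O(1/\log n)=o(1/\beta_n)$. For $\varphi\in C_b^3(\R^2)$, set
\[
\Psi(x)=\varphi\big(\beta_n(\tilde M_1(x)-t_n),\ \beta_n(\tilde M_2(x)-t_n)\big).
\]
The absolute values of all second and third partial derivatives of $\Psi$ sum to at most $\log^Cn$.

Replace the fields $-\xi_Q$, one at a time, by independent Gaussian fields with the same covariances. By (i) with $q=\log n$, the maximum modulus of each field over $\Theta$ has third moment at most $m^{-3}\log^Cn$. Taylor's theorem gives
\[
|E\Psi(-\Xi)-E\Psi(G)|\le m^{-1}\log^Cn .
\]
Distinct cubes are at least $\omega^7/\sqrt n$ apart. By (iv), the covariances of $G$ and $G^\circ$ differ entrywise by at most $C/\omega$. Gaussian integration by parts along $\sqrt s\,G+\sqrt{1-s}\,G^\circ$, with the two fields independent, gives
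\[
|E\Psi(G)-E\Psi(G^\circ)|\le\omega^{-1}\log^Cn .
\]
Both bounds tend to zero, so $\beta_n(M_1-t_n,M_2-t_n)$ has the limit found in Step 3.

By \eqref{eq:reduce}, $\limsup P(\hat\theta/\tau_n\in H)\le\nu(H)/\nu(\R^{p-1})$ for every closed half-space $H$. Apply this to $H$ and to the opposite half-space, and use the Cram\'er--Wold theorem. This proves the first claim.

Finally, Step 1 gives $L_n(0)-L_n(\hat\theta)=\Xi(0)+\max(M_1,M_2)+o_P(1)=t_n+O_P(1)$. Multiplying by $2\sqrt{n-1}/n$ proves the second claim.
\end{proof}

\section{Examples}\label{sec:ex}

Let $X$ be a finite mixture of nondegenerate normal laws, and let $Y=g(T)+\varepsilon$ with independent nondegenerate normal noise. Suppose $g$ is nonconstant and $C^2$, with $|g|+|g'|+|g''|\le Ce^{C|t|}$. The logarithm of $f$ and its first two derivatives are bounded by polynomials in $|x|$, $|y-g(t)|$, $|g'(t)|$ and $|g''(t)|$. The Gaussian factors in $f$ dominate these, so Assumption~\ref{ass} holds. This includes non-elliptical designs. It also includes the quadratic, exponential and sine links used by Hong, Kim and Song with normal predictors.

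Their error measure $\Delta$ is the operator-norm distance between the true and estimated projections. It equals $|\Gamma^\top\hat\eta_n|$, so in all these models
\[
(n\log n)^{1/4}\Delta\xrightarrow{d}|N(0,\Sigma)| .
\]
The limit has no atom at zero.

For a closed form, take $X\sim N(0,I_p)$ and $Y=\varrho T+\sqrt{1-\varrho^2}\,\varepsilon$, with standard normal $\varepsilon$ and $0<|\varrho|<1$. Evaluating the Gaussian integral \eqref{eq:J} gives
\[
J=\frac{4\varrho^2(2+\varrho^2)}{(1-\varrho^2)^{3/4}(4-\varrho^2)^{3/2}}\,I_{p-1}.
\]

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:cons} shows that the Hellinger correlation estimator is strongly consistent with no conditions on the link, the noise or the tails. Theorem~\ref{thm:main} gives its exact accuracy in regular models. One consequence is that fully optimizing the criterion from a root-$n$ consistent initial estimate makes that estimate asymptotically worse. This does not contradict the gains reported by Hong, Kim and Song, whose simulations use $n\le400$, small noise and a heuristic search. Our theorem concerns near-global minimizers as $n\to\infty$.

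Assumption~\ref{ass} excludes predictors with restricted support or polynomial tails, and it excludes noiseless responses. For these we prove consistency only. Growing $p$, several indices and a growing number of neighbors are not treated here.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Bickel, P. J. and Breiman, L. (1983). Sums of functions of nearest neighbor distances, moment bounds, limit theorems and a goodness of fit test. \emph{Ann. Probab.} 11.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30.

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41.

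Delecroix, M., H\"ardle, W. and Hristache, M. (2003). Efficient estimation in conditional single-index regression. \emph{J. Multivariate Anal.} 86.

Dong, Y., McAlinn, K., Airoldi, E. and Li, L. (2026). FlowSDR: Sufficient dimension reduction via conditional normalizing flows. arXiv:2606.01346.

Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. \emph{J. Funct. Anal.} 1.

Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53.

Garsia, A. M. (1973). \emph{Martingale Inequalities}. Benjamin.

Geenens, G. and Lafaye de Micheaux, P. (2022). The Hellinger correlation. \emph{J. Amer. Statist. Assoc.} 117.

Hong, S., Kim, I. and Song, J. (2024). Enhancing sufficient dimension reduction via Hellinger correlation. \emph{ICML}, PMLR 235, 18634--18647.

Iaci, R. and Sriram, T. N. Robust recovery of the central subspace for regression using the influence function of the R\'enyi divergence. \emph{Statistica Sinica}, preprint SS-2022-0351.

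Leonenko, N., Pronzato, L. and Savani, V. (2008). A class of R\'enyi information estimators for multidimensional densities. \emph{Ann. Statist.} 36.

Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. \emph{Ann. Statist.} 41.

Penrose, M. D. and Yukich, J. E. (2001). Central limit theorems for some graphs in computational geometry. \emph{Ann. Appl. Probab.} 11.

Steele, J. M. (1997). \emph{Probability Theory and Combinatorial Optimization}. SIAM.

Wang, Q., Yin, X. and Critchley, F. (2015). Dimension reduction based on the Hellinger integral. \emph{Biometrika} 102.

Yin, X. and Cook, R. D. (2005). Direction estimation in single-index regressions. \emph{Biometrika} 92.
\par}

\appendix

\section{Removing the Ranks}\label{app:rank}

Both lemmas rest on a comparison of $L_n$ with a sum of lengths on small tori. We compare the costs of deleting one point, in the spirit of the add-one costs of Penrose and Yukich (2001).

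Divide $[0,1]^2$ into $m^2$ equal \emph{squares}. Let $\bar g$ be a copula density with constant value $g_Q$ on each square $Q$. Let $\cG$ be a union of squares, called \emph{good}, on which $1/\omega\le g_Q\le\omega$. Suppose its complement has area and probability at most $\delta$, where $\delta$ is negligible. We may assume $\delta\ge n^{-1/200}$.

Let $Z_i^*=(U_i^*,V_i^*)$ be i.i.d.\ with density $\bar g$. Make each good square a torus by identifying opposite sides. Let $N_Q$ be the number of points in it, and let $\cL_Q$ be their nearest-neighbor length, taken to be zero if $N_Q\le1$. Put $\xi_Q=\cL_Q-E[\cL_Q\mid N_Q]$.

\begin{lemma}\label{lem:key}
There is a function
\[
b(u,v)=\frac{1_{\cG}(u,v)}{4\sqrt{n\bar g(u,v)}}+\psi_1(u)+\psi_2(v),
\]
constant on squares and determined by $(n,\bar g,\cG)$, with the following property. Suppose the pairs $(Z_i,Z_i^*)$ are i.i.d., $Z_i\in[0,1]^2$ has continuous marginals, and $P(Z_i\ne Z_i^*)\le Cn^{-1/40}$. Then the rank length $L_n$ of $Z_1,\dots,Z_n$ satisfies
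\[
\Big\|L_n-EL_n-\sum_{Q\subset\cG}\xi_Q-\sum_i\{b(Z_i^*)-Eb(Z_i^*)\}\Big\|_{\log n}\le C\delta^{1/4}\log^{3/2}n .
\]
\end{lemma}

\begin{proof}
Subdivide the squares into \emph{cells} of side $r\sim\omega/\sqrt n$. For $Z_j^*\in\cG$, let $(x_j,y_j)$ be the vector to its nearest neighbor on its torus, and let $R_j^*\le\rho_j^*$ be its two neighbor distances. Define
\[
\phi_1(u)=\sum_{j:\,Z_j^*\in\cG}\frac{|x_j|}{R_j^*}\,1\{R_j^*\le2r\text{ and the edge from $j$ strictly crosses abscissa }u\},
\]
and define $\phi_2(v)$ in the same way with $y_j$. Put $\psi_k=E\phi_k/(n+1)$.

By translation invariance on each torus, $\psi_1$ is constant on each column of squares. Integrating over the column and using $\cL_Q\le C\sqrt{N_Q}/m$ gives $E\phi_1\le C\sum_Q\sqrt{EN_Q}\le C\sqrt n$, where the sum runs over that column. Hence $0\le\psi_k\le Cn^{-1/2}$.

\medskip\noindent\emph{Step 1: a likely event.}
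Call $i$ \emph{spoiled} if $Z_i\ne Z_i^*$; both $Z_i$ and $Z_i^*$ are then spoiled points. Put $\epsilon_2=n^{-1/2-1/160}$. With overwhelming probability:
\begin{enumerate}
\item[(E1)] At most $Cn^{39/40}$ indices are spoiled, and at most $2\delta n$ points $Z_i^*$ lie outside $\cG$.
\item[(E2)] Every cell in $\cG$ holds between $3$ and $2\omega^3$ points $Z_i^*$. Every good square has $|N_Q-EN_Q|\le\omega\sqrt{EN_Q}$.
\item[(E3)] Every interval $I$ with $|I|\le200r$ holds $n|I|+O(n^{1/3})$ of the $U_i^*$, and likewise of the $V_i^*$.
\item[(E4)] At most $n^{1-1/160+o(1)}$ points in $\cG$ have $\min(R_j^*,\rho_j^*-R_j^*)\le\epsilon_2$.
\item[(E5)] $|\phi_k-E\phi_k|\le Cn^{1/3}$ everywhere off the multiples of $1/m$, for $k=1,2$.
\end{enumerate}
Bernstein's inequality gives (E1)--(E3).

For (E4), by (E2) it suffices to count the points that also have $\rho_j^*\le2r$. A union bound over neighbors shows that a given point is counted with probability at most $Cn\omega\epsilon_2^2+Cn^2\omega^2r^3\epsilon_2=n^{-1/160+o(1)}$. One deletion changes the count by at most $13$. Apply \eqref{eq:mom} with $q=\omega$.

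For (E5), deleting $Z_i^*$ changes $\phi_1(u)$ by at most $7$. It has no effect unless $U_i^*$ is within $4r$ of $u$ in the circular metric of the column. So \eqref{eq:mom} with $q=\omega$ bounds the deviation by $n^{1/4+o(1)}$ on a grid of mesh $1/n$. Within a column, (E3) and the degree bound control the variation between grid points.

In Steps 2 and 3 we work on this event.

\medskip\noindent\emph{Step 2: deleting a point.}
Call a row or column of cells \emph{clean} if it holds at most $n^{79/80}r$ spoiled points. Call a cell \emph{regular} if the $101\times101$ block centered on it lies in one good square, holds no spoiled point, and meets only clean rows and columns. The number of cells in $\cG$ that are not regular is at most
\[
C(m/r+n^{39/40}+n^{-1/80}r^{-2})\le Cn^{79/80}.
\]
Call $i$ regular if $Z_i$ lies within three cells of a regular cell. There are at most $C\delta n$ irregular indices, and at most $n^{79/80+o(1)}$ of them have $Z_i^*\in\cG$.

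Passing to the ranks of the $Z_i$ turns each cell into a rectangle. Its side lengths are the numbers of $Z_i$ in its column and row, divided by $n+1$. These rectangles tile a square of side $n/(n+1)$. By (E1) and (E3), the absolute deviations of the column widths from $r$ sum to $O(n^{-1/40})$, and likewise for the rows. So the rectangles of non-regular cells have total area at most $C\delta$. Within the block of a regular cell, coordinate differences before and after ranking agree up to
\[
\epsilon_1=C(n^{-2/3}+n^{-1/80}r)=n^{-1/2-1/80+o(1)}.
\]

Let $A_i^*$ be the length lost from $\sum_Q\cL_Q$ by deleting $Z_i^*$. It is zero outside $\cG$ and is $O(r)$ inside.

Suppose $i$ is regular. In both configurations, every point of the block has two neighbors within $1.5r$. A point whose nearest neighbor is $i$ lies within $3r$ of it, since otherwise its empty disc would contain a cell of the block. Thus $A_i$ and $A_i^*$ involve boundedly many minima of distances within the block, and $|A_i-A_i^*|\le C\epsilon_1$.

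Next, suppose $D(\hat U_i,\hat\rho_i/2)$ meets the rectangle of a regular cell. That rectangle has diameter at most $1.5r$ and holds three points. Hence $\hat\rho_i\le3r$, and $i$ is regular. The discs of irregular indices therefore avoid all regular rectangles. A fixed fraction of each disc lies in the tiled square, so Lemma~\ref{lem:geo}(a) gives $\sum_{i\text{ irregular}}\hat\rho_i^2\le C\delta$. Altogether,
\begin{equation}\label{eq:A}
\sum_i(A_i-A_i^*)^2\le C(n\epsilon_1^2+\delta+n^{79/80+o(1)}r^2)\le C\delta .
\end{equation}

\medskip\noindent\emph{Step 3: closing the gaps.}
Write $S_i=\sum_{j\ne i}s_{ij}$, where $s_{ij}\in[0,2/(n+1)]$ is the effect of the two gaps at $i$ on the neighbor distance of $j$. It vanishes unless one coordinate of $\hat U_i$ is within $\hat\rho_j+2/n$ of that of $\hat U_j$. Hence $\sum_is_{ij}\le C\hat\rho_j$.

Similarly, write $S_i^*=\{\phi_1(U_i^*)+\phi_2(V_i^*)\}/(n+1)=\sum_js_{ij}^*$, where $s_{ij}^*$ comes from the edge of $j$. By (E3), both $S_i^*$ and $\sum_is_{ij}^*$ are $O(r)$.

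Call $j$ \emph{typical} if it is regular and is not counted in (E4). We bound $\sum_i|S_i-S_i^*|$ in three parts.
\begin{itemize}
\item Spoiled $i$ contribute at most $Cn^{39/40}r$.
\item There are at most $C\delta n$ atypical $j$. By Cauchy--Schwarz and $\sum\hat\rho_j^2\le C$, they contribute at most $C\sqrt{\delta n}+n^{1-1/160+o(1)}r$.
\item Let $j$ be typical with neighbor $k$, and let $i\notin\{j,k\}$ be unspoiled. Since $\epsilon_1=o(\epsilon_2)$, the neighbor of $j$ in rank space is $k$, whether the gaps are open or closed. A gap separates $j$ from $k$ exactly when the corresponding indicator in $s_{ij}^*$ equals one. The mean value theorem for the Euclidean norm gives $|s_{ij}-s_{ij}^*|\le C\epsilon_1/(n\epsilon_2)$. Both terms vanish for all but $O(nr)$ values of $i$, and the case $i=k$ adds $O(1/n)$. These pairs contribute at most $C(nr\epsilon_1/\epsilon_2+1)$.
\end{itemize}
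Each part is $O(\sqrt{\delta n})$. Now use (E5), and recall that $S_i$ and $\psi_k$ are $O(n^{-1/2})$. We get
\begin{equation}\label{eq:S}
\sum_i\{S_i-\psi_1(U_i^*)-\psi_2(V_i^*)\}^2\le C\sqrt\delta .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Apply \eqref{eq:mom} with $q=\log n$ to
\[
F=L_n-\sum_Q\cL_Q-\sum_i\{\psi_1(U_i^*)+\psi_2(V_i^*)\}.
\]
By \eqref{eq:A} and \eqref{eq:S}, the squared deletion costs sum to at most $C\sqrt\delta$ on the event of Step 1. Off that event the sum is polynomially bounded. Hence $\|F-EF\|_q\le C\delta^{1/4}q^{3/2}$.

For $N$ uniform points on the unit torus,
\[
E\cL=N\int_0^{1/2}(1-\pi x^2)^{N-1}dx+O(Ne^{-cN})=\tfrac12\sqrt N+O(N^{-1/2}).
\]
Since $EN_Q=ng_Q/m^2$, Taylor expansion on (E2) gives
\[
\sum_QE[\cL_Q\mid N_Q]=\text{constant}+\sum_Q\frac{N_Q-EN_Q}{4\sqrt{ng_Q}}+O(n^{-3/10+o(1)}).
\]
This supplies the first term of $b$ and completes the proof.
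\end{proof}

\section{Proof of Lemma~\ref{lem:drift}}\label{app:mean}

Write $f$ in the coordinates $(t,w,y)$. For $|\theta|\le1$, let $f_\theta(t,y)$, $\kappa_\theta$ and $c_\theta$ be the density, density ratio and copula density of $(T_\theta,Y)$. Let $f_\theta(t)$ be the density of $T_\theta$. All bounds below are uniform in $\theta$.

\medskip\noindent\emph{Step 1: the copula moves only at second order.}
We show that
\begin{equation}\label{eq:flat}
h(c_\theta,c_0)\le C|\theta|^2,\qquad \B(\theta)-\B(0)=\tfrac18\theta^\top J\theta+o(|\theta|^2).
\end{equation}
Put $\theta=se$ with $|e|=1$, and index objects by $s$. Let $A=e^\top W$ and $\ell=\partial_t\log f(T,W,Y)$. Write $E_s$ for conditioning on $(T_s,Y)$ and $\tilde E_s$ for conditioning on $T_s$. The decay assumption permits differentiation under the integrals defining these conditional expectations. For $G\in\{A,\ell,A\ell\}$ and $G'=\partial_t(Gf)/f$, we obtain pathwise
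\begin{equation}\label{eq:deriv}
\frac d{ds}E_sG=AE_sG'-E_s(AG')-(E_sG)\{AE_s\ell-E_s(A\ell)\},
\end{equation}
and the same formula for $\tilde E_s$. These derivatives are bounded in every $L^k$.

We have $\ell=\partial_t\log f_X+\lambda$ and $E[\lambda\mid X]=0$. So, for $G\in\{1,A,A^2\}$, conditional independence gives
\begin{equation}\label{eq:ci}
(E_0-\tilde E_0)G=0,\qquad (E_0-\tilde E_0)(G\ell)=\lambda E[G\mid T].
\end{equation}
Put $\lambda_s=(E_s-\tilde E_s)\ell=\partial_t\log\kappa_s$ and $\Delta_s=(E_s-\tilde E_s)A$. The quantiles of $T_s$ move with velocity $\tilde E_sA$. Therefore the copula score $\partial_s\log c_s$, expressed as a function of $(t,y)$, is
\[
\Lambda_s=-(E_s-\tilde E_s)(A\ell)+\lambda_s\tilde E_sA=-\frac{\partial_t\{f_s(t,y)\Delta_s\}}{f_s(t,y)} .
\]
By \eqref{eq:ci}, $\Lambda_0=0$. By \eqref{eq:deriv}, $\|\Lambda_s\|_2\le Cs$. Thus $h(c_s,c_0)\le\frac12\int_0^s\|\Lambda_x\|_2\,dx\le Cs^2$.

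Integration by parts in $t$ gives
\[
\frac d{ds}\B(se)=\tfrac12E[\kappa_s^{-1/2}\Lambda_s]=-\tfrac14E[\kappa_s^{-1/2}\lambda_s\Delta_s].
\]
There is no boundary term: since $E\kappa_s^{-1}=1$, the function $\kappa_s^{-1/2}f_s\Delta_s$ and its $t$-derivative are integrable. By \eqref{eq:deriv} and \eqref{eq:ci}, $\Delta_s/s\to-\lambda\Var(A\mid T)$ pathwise as $s\to0$, uniformly in $e$. The variables $\kappa_s^{-1/2}\lambda_s\Delta_s/s$ are bounded in $L^{3/2}$. Hence $J$ is finite and the derivative equals $\frac s4(e^\top Je+o(1))$. This proves \eqref{eq:flat}.

The matrix $\Cov(W\mid T)$ is positive definite because $X$ has a density. Also $\lambda\not\equiv0$, since otherwise $Y\indep X$. So $J$ is positive definite.

\medskip\noindent\emph{Step 2: averaging over squares.}
Cut the $t$-axis into $m$ intervals of equal $T_\theta$-probability, and the $y$-axis likewise. For $1\le x\le m$,
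\begin{equation}\label{eq:long}
\text{the intervals longer than $x/m$ have total probability at most }Cx^{-1/2}.
\end{equation}
Indeed, at most $2m/\sqrt x+2$ of them meet $[-\sqrt x,\sqrt x]$, and Markov's inequality handles the rest.

Call a product of two intervals \emph{short} if both have length at most $m^{-1/2}$. On short rectangles, replace $f_\theta(t,y)$, $f_\theta(t)$ and $f_Y$ by their averages. Their gradients are integrable, so this costs $O(m^{-1/2})$ in $L^1$. Let $\bar c_\theta$ be the average of $c_\theta$ over each square. The averages satisfy $\bar f_\theta(t,y)=\bar c_\theta\bar f_\theta(t)\bar f_Y(y)$, and $\bar c_\theta$ has uniform marginals. Using \eqref{eq:long} for the other rectangles, we get
\begin{equation}\label{eq:L1}
\|c_\theta-\bar c_\theta\|_1=\iint|f_\theta(t,y)-\bar c_\theta f_\theta(t)f_Y(y)|\,dt\,dy\le Cm^{-1/4}\le Cn^{-1/40}.
\end{equation}

Next, $\kappa(T,Y')\ge f(X,Y')/C$, so $\int\log_+^k(1/c_0)<\infty$ for every $k$. Also $\kappa\le C/(f_Tf_Y)$, and $\sqrt{f_T}$ and $\sqrt{f_Y}$ are integrable. Hence $\int(c_0-x)_+\le P(\kappa(T,Y)>x)\le Cx^{-1/4}$.

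Both functionals are convex in the density, and $\kappa_\theta(T_\theta,Y')=E[\kappa(T,Y')\mid T_\theta,Y']$. The two bounds therefore pass to $c_\theta$, to every mixture $g$ of $c_0$ and $c_\theta$, and to its average $\bar g$ over squares. Consequently,
\begin{equation}\label{eq:bad}
\{\bar g\notin[1/\omega,\omega]\}\text{ has uniformly negligible area and probability.}
\end{equation}

\medskip\noindent\emph{Step 3: the mean.}
Let $g$ be such a mixture, and put $\varsigma=(c_\theta-c_0)/g$. By \eqref{eq:L1}, we can couple $Z_i\sim g$ and $Z_i^*\sim\bar g$ so that they lie in the same square and differ with probability $O(n^{-1/40})$. Apply Lemma~\ref{lem:key} with $\cG=\{1/\omega\le\bar g\le\omega\}$.

Translation invariance gives $E[\xi_Q\mid Z_i,Z_i^*]=0$, so $\xi_Q$ is uncorrelated with $\sum_i\varsigma(Z_i)$. The terms $\psi_1,\psi_2$ also drop out, because $c_\theta$ and $c_0$ have the same marginals. Therefore
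\[
E_g\Big[L_n\sum_i\varsigma(Z_i)\Big]=\frac{\sqrt n}4\int_{\cG}\frac{c_\theta-c_0}{\sqrt{\bar g}}+o(\sqrt n)\|\varsigma\|_{L^2(g)} .
\]
Moreover, $\int(1_{\cG}\sqrt{g/\bar g}-1)^2\le\omega\|g-\bar g\|_1+\delta\to0$. By Cauchy--Schwarz, the integral above may be replaced by $\int(c_\theta-c_0)/\sqrt g$ with an error of the same form. This last integral is twice the derivative of $\int\sqrt g$ along the mixture. By \eqref{eq:path},
\[
\mu_n(\theta)=\frac{\sqrt n}2\{\B(\theta)-\B(0)\}+o(\sqrt n)\,h(c_\theta,c_0).
\]
Together with \eqref{eq:flat}, this proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\noindent\emph{Construction.}
Use the rectangles $I\times I'$ of Appendix~\ref{app:mean} with $\theta=0$. Since $f_T$ is bounded, $|I|\ge c/m$. Call the corresponding square good if $|I|,|I'|\le\omega/m$ and $1/\omega\le\bar c_0\le\omega$ on it. By \eqref{eq:long} and \eqref{eq:bad}, the other squares have negligible area and probability. Given a good rectangle, the density of $W$ is at most
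\begin{equation}\label{eq:W}
\omega^3\sup_{t,y}f(t,w,y)\le C_k\omega^3(1+|w|)^{-k}\qquad\text{for every }k .
\end{equation}

Let $\chi_1$ equal the distribution function of $T$ on the two unbounded intervals and interpolate it linearly on the others. Define $\chi_2$ likewise for $Y$. A sample of $Z(\theta)=(\chi_1(T_\theta),\chi_2(Y))$ has the same ranks as the sample of $(T_\theta,Y)$.

For each $w$, average $f(t,w,y)$ over each short rectangle. This changes $f$ by $O(m^{-1/2})$ in $L^1$. So on short rectangles we can construct $(T^*,Y^*)$ that is uniform on the same rectangle given $W$ and the rectangle, and differs from $(T,Y)$ with total probability $O(m^{-1/2})$. Set
\[
Z^*(\theta)=\big(\chi_1(T^*+\theta^\top W\bmod I),\ \chi_2(Y^*)\big).
\]
On the other rectangles, let $Z^*(\theta)$ be an independent uniform point of the corresponding square, fixed in $\theta$.

For every $\theta$, the point $Z^*(\theta)$ has density $\bar c_0$, and its square does not depend on $\theta$. For $|\theta|\le n^{-1/5}$,
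\[
P(Z(\theta)\ne Z^*(\theta))\le C(m^{-1/4}+m|\theta|)\le Cn^{-1/40}.
\]
Lemma~\ref{lem:key} applies with the same function $b$ for all these $\theta$, and $\sum_ib(Z_i^*(\theta))$ does not depend on $\theta$. This proves \eqref{eq:approx}.

Let $\mathcal N$ list the squares of the $n$ observations. Condition on a value for which $N_Q\ge n/(2\omega m^2)$ for all good $Q$. Such values have probability tending to one.

\medskip\noindent\emph{Proof of (i).}
Different squares are independent. Within a square, the positions are uniform and independent of the $W_i$. Changing $\theta$ translates each point on the torus by an amount linear in $\theta$, which preserves this joint law. So each field is stationary. The moment bound is Lemma~\ref{lem:mom} after rescaling.

\medskip\noindent\emph{Proof of (ii).}
The good squares have total area tending to one. It therefore suffices to show $\Var\cL\to\sigma^2$ for $N\to\infty$ uniform points on the unit torus. With $r_i=\sqrt NR_i$,
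\[
\Var\cL=\Var r_1+(N-1)\Cov(r_1,r_2),\qquad \Var r_1\to\frac1\pi-\frac14 .
\]
For $s,t\le\log N$, put $u=\pi s^2$ and $v=\pi t^2$. Then $P(r_1>s)=(1-u/N)^{N-1}$, and
\[
P(r_1>s,r_2>t)=\frac1N\int_{|x|>s\vee t}\Big(1-\frac{\mathrm{area}(D(0,s)\cup D(x,t))}N\Big)^{N-2}dx,
\]
where $x$ ranges over the torus of area $N$. Expanding gives
\[
N\Cov(1_{r_1>s},1_{r_2>t})=e^{-u-v}\{u\wedge v-uv+K(s,t)\}+O(N^{-1}\log^CN).
\]
Integrate over $s$ and $t$; values beyond $\log N$ contribute $o(1)$. The terms $u\wedge v$ and $uv$ integrate to $\frac18-\frac1{4\pi}$ and $\frac1{16}$. Adding everything gives \eqref{eq:sigma}.

\medskip\noindent\emph{Proof of (iii).}
Between $0$ and $\theta$, point $i$ moves by at most $C|\theta||W_i|$. By the degree bound, each deletion cost changes by at most $C|\theta|\max_i|W_i|$, with the maximum taken over points in good squares. By \eqref{eq:W}, this maximum has $L^2$ norm $n^{o(1)}$. Apply \eqref{eq:mom} with $q=2$.

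\medskip\noindent\emph{Proof of (iv).}
Rescale a good square to the unit torus. Put $N=N_Q$ and $x=(\log n)/\sqrt N$. Let $F$ and $F'$ be $\sum_i\min(R_i,x)$ at $0$ and at $\theta$. This truncation changes the covariance by less than any power of $1/n$.

Regard $F$ and $F'$ as functions of the $N$ independent pairs (position, $W_i$). Their first-order Hoeffding components vanish by translation invariance. Group the other components by their two largest indices. This gives
\[
\Cov(F,F')=\sum_{i<j}E[\Pi_{ij}F\cdot\Pi_{ij}F'],\qquad
\Pi_{ij}F=E[D_iD_jF\mid\text{pairs }1,\dots,i\text{ and }j],
\]
where $D_i$ is the identity minus integration over pair $i$.

We may replace $F$ in $D_iD_jF$ by $F-F^{(i)}-F^{(j)}+F^{(ij)}$, where superscripts denote deletion. This second difference is bounded by $Cx1_{ij}$, where $1_{ij}$ indicates that the two points are within $2x$. Hence $|\Pi_{ij}F|\le Cx(1_{ij}+x^2)$, and similarly for $F'$.

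If two points are within $2x$ both at $0$ and at $\theta$, their relative shift $\theta^\top(W_i-W_j)/|I|$ is within $4x$ of an integer. Let $\pi_Q$ be the probability of this last event. Positions and shifts are independent, so
\[
|\Cov(F,F')|\le CN^2x^4(\pi_Q+x^2)=C(\pi_Q+x^2)\log^4n .
\]
Treat the integer zero by the density bound \eqref{eq:W}, and the other integers by Markov's inequality. In the stated range of $\theta$,
\[
\pi_Q\le C\omega^3\Big(\frac{x|I|}{|\theta|}+\frac{|\theta|}{|I|}\Big)
\le\frac{C\omega^{9/2}\log n}{\sqrt n\,|\theta|}+C\omega^3m|\theta|\le C\omega^{-2}.
\]
Thus $|\Cov(F,F')|\le C/\omega$. Undoing the rescaling multiplies this by $m^{-2}$, and summing over at most $m^2$ squares proves (iv). \qed

\end{document}
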